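\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Convergence in Online Learning of Threshold Policies with Limited Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement Learning (RL) algorithms are usually designed to converge to a policy, and a threshold structure is often used to reduce their storage. We determine how far storage can be reduced in multi-class admission control of a single-server queue with room for $W$ customers. With $M$ bits, where $\mathrm{polylog}(W)\le M\le cW$, the smallest worst-case loss in average reward is $W^{-2}M^{-3}$. Among algorithms that converge to a policy, it is $W^{-2}M^{-3}+W^{-1}M^{-6}$. Both rates are tight up to powers of $\log W$. In particular, an algorithm that keeps discarding and relearning the thresholds near the current state attains loss $\tilde O(W^{-2})$ with polylogarithmic storage. A convergent algorithm needs $\tilde\Omega(W^{1/6})$ bits for the same guarantee, although the system is stationary.
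\end{abstract}

\begin{IEEEkeywords}
Markov Decision Process, Reinforcement Learning, Threshold Policies, Admission Control, Storage Complexity, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
A Markov Decision Process (MDP) \cite{puterman} with unknown transition probabilities can be controlled by Reinforcement Learning (RL), but tabular RL methods keep at least one number for every state. Known structure can make learning cheaper. A standard example is admission control of a queue with several customer classes, where an optimal policy has one threshold per class and the thresholds are ordered by reward \cite{miller}. Roy, Borkar, Karandikar and Chaporkar \cite{roy} propose the two-timescale algorithm SALMUT for learning such ordered thresholds. It is designed to converge to the optimal policy with storage $O(|\mathcal S|)$, where $\mathcal S$ is the state space. Their comparison of storage complexities contains only upper bounds, and none is below $O(|\mathcal S|)$. This leaves two questions. How much reward is lost with less storage? Is convergence still the right goal when storage is scarce?

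Several works address related issues. In \cite{fu}, the value function is approximated by a piecewise linear function. In \cite{massaro}, the thresholds are adjusted by gradient ascent. Regret bounds for controlled queues are given in \cite{anselmi,cohen,weber}. The algorithm of \cite{weber} handles $N$ classes with storage $O(N|\mathcal S|)$. These works do not give lower bounds on storage. Such bounds are known for hypothesis testing \cite{hellman} and for prediction with expert advice \cite{srinivas}, where there is no controlled state. Closest in spirit to this paper is the work of Sutton, Koop and Silver \cite{sutton}. They show by examples that, for a given limited function approximator, tracking can outperform convergence in a stationary environment. Convergence of agents with bounded resources is discussed further in \cite{abel,kumar}.

We answer both questions for the queue in \cite[Section~V]{roy} with one server and no holding cost. We find the optimal trade-off between storage and loss as a function of the buffer size, once for arbitrary learners and once for convergent learners. The two trade-offs separate below about $|\mathcal S|^{1/3}$ bits, and the gap in storage can be exponential. The lower bounds make no assumption on how a learner represents its policy. To the best of our knowledge, a tight separation of this kind has not been established before for a standard control problem.

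The algorithm behind the separation stores a coarse summary of the optimal policy. It recomputes the details near the current state from recent arrivals, using logarithmically many timescales. This works because the queue length moves diffusively wherever the policy is expensive to store. The summary follows the idea of adaptive piecewise polynomial approximation \cite{birman}, and the timescales resemble logarithmic checkpointing \cite{griewank}. The lower bounds use hypercubes of instances, as in Assouad's method \cite{tsybakov}.

\section{System Model \& Problem Formulation}\label{sec:model}
We use the uniformized discrete time model. The state $S_n\in\mathcal S=\{0,\ldots,W\}$ is the number of customers at the start of slot $n$. Independently in each slot, a class-$i$ customer arrives with probability $\lambda_i\ge0$, a service opportunity occurs with probability $\mu=1/4$, or nothing happens. Thus $\sum_i\lambda_i\le 3/4$, and the load can be anywhere in $[0,3]$. A service opportunity removes a customer if there is one. An arrival may be admitted if $S_n<W$, and it then earns $R_i\in(0,1]$. The number of classes is finite but arbitrary. The learner knows $W$, $\mu$ and $R=(R_i)$, but not $\lambda=(\lambda_i)$.

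An \emph{$M$-bit learner} has a memory $Z_n\in\{0,1\}^M$. It admits a class-$i$ arrival with probability $A(Z_n,S_n,i)$. It then draws $Z_{n+1}$ from a distribution determined by $Z_n$, $S_n$, the event and the decision. These rules may depend arbitrarily on the known parameters. The pair $(Z_n,S_n)$ is a finite Markov chain, so all long-run averages below exist. The \emph{loss} of the learner is the optimal average reward $g$ minus its expected average reward.

A learner is \emph{convergent} if, for every $\lambda$, almost surely there is a stationary policy $\pi$ such that $A(Z_n,S_n,i)=\pi(S_n,i)$ for all $i$ and all large $n$. The policy $\pi$ may be randomized or suboptimal, and it may depend on the sample path. The memory itself need not converge. Define
\[
\loss(W,M)=\sup_R\ \inf_{M\text{-bit learners}}\ \sup_\lambda\ (\text{loss}),
\]
and let $\loss^{\rm c}(W,M)$ be the same quantity with the infimum over convergent learners.

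Throughout, $L=\ln W$, and $W$ exceeds a large absolute constant. The symbols $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are positive and absolute. A tilde hides powers of $L$.

\begin{theorem}\label{thm:main}
For $CL^7\le M\le cW$,
\[
\loss(W,M)=\tilde\Theta\Big(\frac1{W^2M^3}\Big),\qquad
\loss^{\rm c}(W,M)=\tilde\Theta\Big(\frac1{W^2M^3}+\frac1{WM^6}\Big).
\]
\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:upper} below, with $K=\lfloor M/(C'L^4)\rfloor$ for a suitable constant $C'$, and Theorem \ref{thm:lower}.
\end{proof}

We now recall the optimality equation \cite{puterman,miller}. Let
\[
H(x)=\sum_i\lambda_i(R_i-x)^+,\qquad \rho(x)=\frac1\mu\sum_{i:R_i>x}\lambda_i,\qquad T_\gamma(x)=\gamma-\frac{H(x)}\mu .
\]
The map $T_\gamma$ is nondecreasing and concave, with right derivative $\rho\le3$. Let $V$ be the relative value function and $\Delta(s)=V(s)-V(s+1)$. Put $\Delta(-1)=0$ and $\Delta(W)=1$. Then
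\begin{equation}\label{eq:dp}
g=H(\Delta(s))+\mu\Delta(s-1),\qquad 0\le s\le W.
\end{equation}
Conversely, the constant in any solution of \eqref{eq:dp} is the optimal average reward. With $\gamma^*=g/\mu$, the equation reads $\Delta(s-1)=T_{\gamma^*}(\Delta(s))$.

The admission rate is at most $\mu$, and $R_i\le(R_i-x)^++x$. Hence $g\le H(x)+\mu x$ for $x\ge0$, that is,
\begin{equation}\label{eq:fluid}
T_{\gamma^*}(x)\le x\qquad (x\ge0).
\end{equation}
In particular $\Delta(W-1)=\gamma^*\le1$. Monotonicity of $T_{\gamma^*}$ now shows that $\Delta$ is nondecreasing, with values in $[0,1]$. It is optimal to admit class $i$ when $R_i>\Delta(s)$, which is an ordered threshold policy. We say that a learner \emph{posts the price} $p$ if it admits exactly the classes with $R_i>p$.

Fix reference prices $q_0,\ldots,q_{W-1}$, with $q_{-1}=0$ and $q_W=1$. The \emph{charge} of a decision on class $i$ in state $s<W$ is $(R_i-q_s)^+-(R_i-q_s)\one_{\{\text{admit}\}}\ge0$. For a given learner, let $f(s)$ be the expected long-run frequency of state $s$, let $a(s)$ be that of admissions in state $s$, and let $\chi$ be the expected long-run charge per slot. The next lemma is standard.

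\begin{lemma}\label{lem:charge}
We have $a(s)=\mu f(s+1)$ for $s<W$. The average reward is $\sum_s f(s)[H(q_s)+\mu q_{s-1}]-\chi$. In particular, if $q$ solves \eqref{eq:dp}, then the loss is $\chi$.
\end{lemma}
\begin{proof}
The numbers of transitions $s\to s+1$ and $s+1\to s$ differ by at most one. For the second claim, choose $V_q$ with $V_q(s)-V_q(s+1)=q_s$. Given the past and $S_n=s$, the sum of the reward, the charge and $V_q(S_{n+1})-V_q(S_n)$ has mean $H(q_s)+\mu q_{s-1}$. Now average over $n$.
\end{proof}

\section{Learning Thresholds with Limited Storage}\label{sec:alg}
Fix an integer $K$ with $L^3\le K\le W$, and let $\epsilon=W^{-6}$ and $\xi=W^{-12}$. All registers hold multiples of $W^{-15}$ and saturate at $\pm W^{30}$. Thus a register has $O(L)$ bits, and rounding changes each update below by at most $\xi/2$. Let $X$ denote the reward offered in a slot, with $X=0$ if there is no arrival. It is observed whatever the decision.

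The algorithm begins with a finite set-up phase, during which it blocks all arrivals. For $\gamma=1,1-\epsilon,\ldots,-3\epsilon$ in turn, it performs a \emph{sweep}. A sweep starts from $q_W=1$. Given $q_s$, it takes sample averages over $W^{25}$ fresh slots to obtain an estimate $q_{s-1}$ of $T_\gamma(q_s)$ and an estimate $\hat\rho_s$ of $\rho_s:=\rho(q_s)$. Write $D_s=q_s-q_{s-1}$. The sweep is aborted if some $D_s<\epsilon$ or if $q_{-1}>0$. Otherwise it \emph{succeeds}, and it ends at the first index $s_0\ge-1$ with $q_{s_0}\le0$. The phase ends with the first success. If there is none, all arrivals are blocked forever.

The sequence $(q_s)$ is not stored. While it is generated, the states $W-1,\ldots,s_0+1$ are grouped into intervals called \emph{cells}. If the current cell has top state $v$, then the next state $s$ joins it when
\begin{equation}\label{eq:test}
(v-s)(\hat\rho_s-\hat\rho_v)\le K^{-2}\quad\text{and}\quad (v-s)\max\{|\hat\rho_s-1|,|\hat\rho_v-1|\}\le\tfrac14 .
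\end{equation}
Otherwise $s$ starts a new cell. For a cell $I=[u,v]$, only $u,v,q_u,q_v,D_v,\hat\rho_v$ are kept. A sweep is also aborted if it produces more than $CKL^2$ cells. For a cell with $v>u$, we write
\[
\ell=v-u,\qquad D=D_v,\qquad \nu=\frac{2}{\ell K^2},
\]
adding the subscript $I$ when needed.

\begin{lemma}\label{lem:setup}
With probability at least $1-W^{-6}$, all estimates have error at most $\xi$, and a sweep with $\gamma\ge\gamma^*-3\epsilon$ succeeds. In that case, every cell with $v>u$ satisfies
\begin{equation}\label{eq:cell}
\rho_u-\rho_v\le\nu,\qquad |\rho_s-1|\le\frac1{2\ell},\qquad D_s=\Theta(D)\qquad(u\le s\le v).
\end{equation}
\end{lemma}

From now on we condition on a set-up phase with these properties. Afterwards, the algorithm posts the price $0$ in states $s\le s_0$. In a cell $[u,v]$, it posts an approximation of $q_s$ \emph{clipped to $[q_u,q_v]$}. In a cell with one state, this price is exact. The following lemma converts price errors into loss.

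\begin{lemma}\label{lem:loss}
Suppose that in each cell $I$ with $v>u$, the posted price is within $k_ID_I$ of $q_{S_n}$, except in slots of expected long-run frequency at most $W^{-7}$. Then the loss is
\[
O\Big(W^{-6}+W^{-2}\sum_I\nu_I(k_I+k_I^2)\Big).
\]
\end{lemma}
Lemmas \ref{lem:setup} and \ref{lem:loss} are proved in Appendix \ref{app:setup}.

It remains to approximate $q_s$ inside a cell $I=[u,v]$ with $v>u$. Define
\[
\Phi(y)=q_v-T_\gamma(q_v)+(1-\rho_v)(y-q_v)+\tfrac1\mu\E\big[(X-y)^+\one_{\{q_u<X\le q_v\}}\big].
\]
This convex function equals $y-T_\gamma(y)$ on $[q_u,q_v]$. Its right derivative $\Phi'$ lies in $[1-\rho_u,1-\rho_v]$ on the whole real line. Hence, with $U(y)=y-\Phi(y)$,
\begin{equation}\label{eq:U}
|\Phi'|\le\frac1{2\ell},\qquad |q_{s-1}-U(q_s)|\le\xi\quad(u<s\le v).
\end{equation}
For all real $x,y$, we have
\begin{equation}\label{eq:taylor}
\Phi(y)=\Phi(x)+\Phi'(x)(y-x)+\E\, G(x,y),\qquad \Phi'(y)=\Phi'(x)+\E\, G'(x,y),
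\end{equation}
where the random variables $G$ and $G'$ are given by
\begin{align*}
G(x,y)&=\tfrac1\mu\one_{\{q_u<X\le q_v\}}\big[(X-y)^+-(X-x)^++(y-x)\one_{\{X>x\}}\big],\\
G'(x,y)&=\tfrac1\mu\one_{\{q_u<X\le q_v\}}\big[\one_{\{X>x\}}-\one_{\{X>y\}}\big].
\end{align*}
Note that $0\le G\le4|x-y|$ and $|G'|\le4$, and that both vanish except with probability at most $\nu/4$. So once $\Phi$ and $\Phi'$ are known at one point, few samples are needed to estimate them nearby.

A \emph{checkpoint} is a tuple $(w,x,\phi,\psi)$ with $w\in I$. Its errors are
\[
e_0=|x-q_w|,\qquad e_1=|\phi-\Phi(x)|,\qquad e_2=|\psi-\Phi'(x)|.
\]
The stored checkpoint $(v,q_v,D_v,1-\hat\rho_v)$ has all errors at most $\xi$. To move from $w$ to $w-t\in I$, we iterate
\begin{equation}\label{eq:move}
y_0=x,\qquad y_{i+1}=y_i-\phi-\psi(y_i-x)-\hat G_i\qquad(0\le i<t).
\end{equation}
Taking $\hat G_i=0$ requires no samples. We call this \emph{extrapolation}.

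\begin{lemma}\label{lem:extra}
If $e_0\le\ell D$, $h\ge\max\{t,1\}$ and $h(e_2+\nu)\le1/4$, then extrapolation gives
\[
|y_t-q_{w-t}|=O\big(e_0+he_1+h^2(e_2+\nu)D\big).
\]
\end{lemma}

The \emph{frozen} version of the algorithm always extrapolates from the stored checkpoint. The \emph{tracking} version does so only in cells with $\ell<2K^2$. In every other cell it maintains checkpoints on levels $0,\ldots,J$. These levels run only during the slots that the queue spends in the cell, and they are paused otherwise.

Let $h_0$ be the least power of two with $h_0\ge\ell$. Let $h_j=2^{-j}h_0$, and let $J\ge1$ be the last index with $h_J\ge K^2$. Level $0$ always displays the stored checkpoint. Level $j\ge1$ works in epochs of $t_j=3h_jb_j$ slots, where $b_j=\lceil h_j/L^2\rceil$. In each epoch it does the following.
\begin{enumerate}
\item It reads the current state $S$ and the checkpoint $(w,x,\phi,\psi)$ displayed by level $j-1$. It sets $w'=\min\{v,S+h_j\}$ and $t=w-w'$. If $t\notin[0,2h_j]$, it idles for the epoch.
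\item It runs \eqref{eq:move}, where $\hat G_i$ is the average of $G(x,y_i)$ over the next $b_j$ slots. It sets $x'=y_t$.
\item It computes the averages $\hat G$ of $G(x,x')$ and $\hat G'$ of $G'(x,x')$ over the next $h_jb_j$ slots.
\item Throughout its next epoch, it displays $(w',\,x',\,\phi+\psi(x'-x)+\hat G,\,\psi+\hat G')$.
\end{enumerate}
Initially, every level displays the stored checkpoint. The price is obtained by extrapolating from level $J$ to the current state. If the current state is above that checkpoint, the price is $q_v$. Algorithm \ref{alg} summarizes the scheme.

\begin{algorithm}
\caption{Multi-timescale threshold tracking}\label{alg}
\begin{algorithmic}[1]
\State Run sweeps until one succeeds, and store its cells.
\For{every later slot $n$}
\If{$S_n\le s_0$} post the price $0$.
\ElsIf{the cell $[u,v]$ of $S_n$ has $v-u<2K^2$}
\State Extrapolate from the stored checkpoint, clip to $[q_u,q_v]$, and post the result.
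\Else
\State Extrapolate from level $J$, clip to $[q_u,q_v]$, and post the result.
\State Observe $X$ and advance levels $1,\ldots,J$ of this cell by one slot.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
In a cell with $\ell\ge2K^2$, the tracking version satisfies the hypothesis of Lemma \ref{lem:loss} with $k_I=\Theta(L^6\sqrt\ell/K)$.
\end{lemma}
Lemmas \ref{lem:extra} and \ref{lem:track} are proved in Appendix \ref{app:track}.

\begin{theorem}\label{thm:upper}
The following hold for all $R$ and $\lambda$.
\begin{enumerate}
\item[(a)] The frozen version is convergent, uses $O(KL^3)$ bits, and has loss $O(L^2W^{-2}K^{-3}+W^{-1}K^{-6})$.
\item[(b)] The tracking version uses $O(KL^4)$ bits and has loss $O(L^{14}W^{-2}K^{-3})$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $O(KL^2)$ cells. Each uses $O(1)$ registers in (a) and $O(L)$ registers in (b). The set-up phase has bounded length, so the frozen version is convergent. The failure event of Lemma \ref{lem:setup} adds at most $W^{-6}\le W^{-2}K^{-3}$ to the loss.

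For the stored checkpoint, Lemma \ref{lem:extra} with $h=\ell$ gives $k_I=O(\ell^2\nu)=O(\ell/K^2)$. Hence $\nu(k_I+k_I^2)=O(K^{-4}+\ell K^{-6})$. Since $\sum_I\ell_I\le W$, Lemma \ref{lem:loss} gives (a). In (b), this bound is $O(K^{-4})$ for cells with $\ell<2K^2$. For the other cells, Lemma \ref{lem:track} gives $\nu(k_I+k_I^2)=O(L^{12}K^{-4})$. Summing over the cells gives (b).
\end{proof}

\begin{remark}
The timescales are matched to the motion of the queue. Level $j$ finishes an epoch in $O(h_j^2/L^2)$ slots, while the queue typically needs order $h_j^2$ slots to move a distance $h_j$. A part of the policy is therefore relearned before the queue reaches it.
\end{remark}

\section{Complexity Analysis}\label{sec:complexity}
The next theorem shows that neither version can be improved by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $1\le M\le cW$. Each of the following holds for some $R$ with at most $2W$ classes.
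\begin{enumerate}
\item[(a)] Every $M$-bit learner has loss at least $cW^{-2}(M+L)^{-3}$ for some $\lambda$.
\item[(b)] Every convergent $M$-bit learner has loss at least $cW^{-1}M^{-6}$ for some $\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
The instances are constructed in Section \ref{sec:example} and analyzed in Appendix \ref{app:lower}.
\end{proof}

Taking $K=\lceil L^3\rceil$ in Theorem \ref{thm:upper}(b) and comparing with Theorem \ref{thm:lower}(b), we obtain the separation.

\begin{corollary}
With $O(L^7)$ bits, a learner can guarantee loss $O(L^5/W^2)$ for all $R$ and $\lambda$. Convergent learners need $\Omega((W/L^5)^{1/6})$ bits for this guarantee.
\end{corollary}

Table \ref{tab} restates Theorem \ref{thm:main} in terms of storage. By Theorem \ref{thm:lower}(a), zero loss for all $R$ and $\lambda$ is impossible with $cW$ bits. So the $O(|\mathcal S|)$ storage of \cite{roy} cannot be reduced by more than the word length if exact optimality is required. It can be reduced polynomially as soon as a loss $W^{-a}$ with $a<5$ is acceptable.

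\begin{table}[ht]
\caption{Bits necessary and sufficient for loss $W^{-a}$, up to powers of $\log W$.}\label{tab}
\centering
\begin{tabular}{|l||l||l|}\hline
\textbf{Range} & \textbf{Arbitrary learners} & \textbf{Convergent learners}\\\hline
$1<a\le2$ & $1$ & $W^{(a-1)/6}$\\\hline
$2\le a\le3$ & $W^{(a-2)/3}$ & $W^{(a-1)/6}$\\\hline
$3\le a<5$ & $W^{(a-2)/3}$ & $W^{(a-2)/3}$\\\hline
\end{tabular}
\end{table}

Both versions need $O(L)$ arithmetic operations per slot. A sweep, or a level of the current cell, needs $O(1)$. Extrapolation has the closed form $y_t=x-\phi\sum_{i<t}(1-\psi)^i$, which can be evaluated by repeated squaring.

\begin{remark}
Our criterion is the long-run average reward, as in \cite{roy}. The set-up phase has polynomial length, but its degree is large. We have not optimized it or the logarithmic factors, and we make no claim about short horizons.
\end{remark}

\section{A Family of Hard Examples}\label{sec:example}
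We first choose the optimal prices and then find arrival probabilities that produce them. Let $8\le r\le W/4$ be an integer, and put
\[
\theta=10^{-4},\qquad \alpha=\frac\theta{r^2},\qquad d=\frac1{2W},\qquad p=\frac\alpha{48}.
\]
Define \emph{base prices} by $x_{-1}=0$ and $x_s-x_{s-1}=d\,[1+\frac\alpha2((2r-s)^+)^2]$ for $0\le s\le W$. Fix numbers $\bar\zeta_s\ge0$ that vanish outside $[0,r]$. Call a sequence $\zeta$ \emph{admissible} if $\zeta_s=\pm\bar\zeta_s$ for all $s$ and its third differences are at most $\alpha d/2$ in absolute value.

\begin{lemma}\label{lem:instance}
There is a reward vector with at most $4r+2$ classes such that, for every admissible $\zeta$, some $\lambda^\zeta$ has optimal prices $\Delta(s)=x_s+\zeta_s$ for $0\le s<W$. Moreover:
\begin{enumerate}
\item[(i)] One \emph{top} class has reward $x_W$ and probability $\mu$. Blocking it in a state $s\le r$ has charge at least $3/8$.
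\item[(ii)] The other classes, called \emph{rare}, satisfy $\sum_i\max_\zeta\lambda_i^\zeta\le2\theta/r$. Admitting one of them in a state $s>2r$ has charge at least $d$.
\item[(iii)] For $0\le s\le r$, the reward $x_s$ has probability at least $p$.
\end{enumerate}
Here the charges are taken with respect to $\Delta$.
\end{lemma}
\begin{proof}
Let $z_s=x_s+\zeta_s$ and $d_s=z_s-z_{s-1}$. Then $d_s=d$ for $s\ge2r$. For $1\le s\le2r$, the second difference $d_{s+1}-2d_s+d_{s-1}$ lies in $[\alpha d/2,3\alpha d/2]$. Summing downwards gives $0\le d_{s-1}-d_s\le3\alpha rd$ and $d\le d_s\le(1+6\theta)d$. In particular $z$ is increasing and $z_W=x_W\le1$. Let $\beta_s=d_{s-1}/d_s$ and
\[
\kappa_s=\beta_s-\beta_{s+1}=\frac{d_s(d_{s+1}-2d_s+d_{s-1})-(d_{s+1}-d_s)(d_s-d_{s-1})}{d_sd_{s+1}}.
\]
The preceding bounds give $\alpha/4\le\kappa_s\le2\alpha$ for $1\le s\le2r$. Also $\kappa_s=0$ for $s>2r$, and $\beta_W=1$.

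Give probability $\mu$ to the reward $z_W$ and probability $\mu\kappa_s$ to the reward $z_s$ for $1\le s\le 2r$. Then $H$ has slope $-\mu\beta_s$ on $[z_{s-1},z_s]$ for $s\ge1$, so $H(z_{s-1})-H(z_s)=\mu d_{s-1}$. Therefore $H(z_s)+\mu z_{s-1}=\mu z_{W-1}$ for $0\le s\le W$. Since $H(z_W)=H(1)=0$, this is \eqref{eq:dp}.

Next, for each $0\le s\le r$, write $x_s$ as a convex combination of two consecutive points $z_t$ with $t\le r+1$. Add probability $p$ to the reward $x_s$, and remove $p$ times the corresponding weight from each of these points that has $t\ge1$. This leaves $H(z_{s'})$ unchanged for every $s'\ge0$. Indeed, $x\mapsto(x-z_{s'})^+$ is affine between consecutive points and vanishes at $z_{-1}$ and $z_0$. Each interval $(z_{t-1},z_{t+1})$ contains at most three base prices, and $3p\le\mu\kappa_t$ for $1\le t\le r+1$. So all probabilities remain nonnegative, and (iii) holds.

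Take as classes all rewards that occur for some admissible $\zeta$, merging equal ones. The points $z_1,\ldots,z_{2r}$ take at most $3r$ values in total, each contributing probability at most $\alpha/2$. The sum in (ii) is thus at most $3r\alpha/2+(r+1)p\le2\theta/r$. Finally, the rare rewards are at most $z_{2r}$, and $z_W-z_r\ge(W-r)d\ge3/8$. This gives the two bounds on charges.
\end{proof}

Theorem \ref{thm:lower}(a) hides one sign in each state of a layer of width $\Theta(M+L)$ near the empty state. The queue crosses this layer too quickly for the signs to be relearned. Theorem \ref{thm:lower}(b) hides one sign in each of $8M$ long blocks. A convergent learner has to retain a constant fraction of these signs at all times.

\section{Conclusions \& Future Directions}
We have determined, up to logarithmic factors, the loss caused by limited storage when learning the ordered thresholds of a single-server queue. Above about $W^{1/3}$ bits, it is optimal to learn a summary of the policy and keep it fixed. Below that level, convergence has a price, and a learner with polylogarithmic storage matches what convergent learners achieve with about $W^{1/6}$ bits. The lower bounds apply to any model containing this queue. The upper bounds assume one server, a known service rate and no holding cost. It remains open which quantity replaces $W$ when there are several servers or a holding cost. It is also open whether a model-free actor-critic scheme can attain the tracking rate.

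\appendices
\section{Proofs of Lemmas \ref{lem:setup} and \ref{lem:loss}}\label{app:setup}
\subsection{Proof of Lemma \ref{lem:setup}}
There are $O(W^7)$ estimates. Each is based on $W^{25}$ fresh samples in $[0,4]$. By Hoeffding's inequality, all have error at most $\xi$ with probability at least $1-W^{-6}$. Assume this event, and ignore the limit on the number of cells for the moment.

If $\gamma\le\gamma^*-2\epsilon$, then $q_s\le\Delta(s)$ by induction, and $D_s\ge2\epsilon-\xi\ge\epsilon$ by \eqref{eq:fluid}. Since $\Delta(-1)=0$, such a sweep succeeds. So the first success has $\gamma\ge\gamma^*-3\epsilon$.

In a successful sweep, $q_{s_0}\ge-4$. Hence $\sum_{s>s_0}D_s\le5$ and $D_s\in[\epsilon,5]$. By concavity,
\begin{equation}\label{eq:tangent}
T_\gamma(y)\le T_\gamma(q_s)+\rho_s(y-q_s)\qquad\text{for all }y.
\end{equation}
Taking $y=q_{s+1}$ gives $D_s\le\rho_sD_{s+1}+2\xi$. Taking $y=q_{s-1}$ gives $\rho_sD_s\le D_{s-1}+2\xi$. Since $\xi/\epsilon=W^{-6}$, we obtain
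\begin{equation}\label{eq:ratio}
\rho_s\ge e^{-1/W}\frac{D_s}{D_{s+1}}\quad(s_0<s<W),\qquad
\rho_s\le e^{1/W}\frac{D_{s-1}}{D_s}\quad(s_0+1<s\le W).
\end{equation}
The sequence $\rho_s$ is nonincreasing. So the first two claims in \eqref{eq:cell} follow from \eqref{eq:test}. The third follows by multiplying the inequalities \eqref{eq:ratio} along the cell.

It remains to count the cells. We have $\rho-1\le2\ln\rho$ on $[1,3]$ and $1-\rho\le-\ln\rho$ on $(0,1]$. Telescope the second inequality of \eqref{eq:ratio} over the states with $\rho_s\ge1$, and the first over the remaining states. This gives
\begin{equation}\label{eq:drift}
\sum_{s_0<s<W}|\rho_s-1|=O(L).
\end{equation}
Divide $[0,3]$ into $O(L)$ bands. The central band is $|\rho-1|\le Y$ with $Y=1/W$. The others are dyadic intervals $Y<\pm(\rho-1)\le2Y$ with $Y\ge1/W$. A band of scale $Y$ has width at most $2Y$. It contains $\rho_s$ for $O(L/Y)$ states, trivially for the central band and by \eqref{eq:drift} for the others.

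Every cell $[u,v]$ except the lowest was closed because $u-1$ failed \eqref{eq:test}. With $n_I=v-u+1$, this implies
\[
n_I(\rho_{u-1}-\rho_v)\ge\frac1{2K^2}\qquad\text{or}\qquad n_I\max\{|\rho_{u-1}-1|,|\rho_v-1|\}\ge\frac18 .
\]
By monotonicity, only $O(L)$ cells have $\rho_{u-1}$ and $\rho_v$ in different bands. Consider the cells with both values in one band of scale $Y$. The Cauchy--Schwarz inequality gives
\[
\sum_I\sqrt{n_I(\rho_{u-1}-\rho_v)}\le\sqrt{O(L/Y)\cdot2Y}=O(\sqrt L).
\]
So $O(K\sqrt L)$ of them satisfy the first alternative. The second alternative forces $n_I\ge1/(16Y)$, so it holds for $O(L)$ of them. There are thus $O(KL^2)$ cells in total. For a large enough $C$, the limit on their number never aborts a sweep that would otherwise succeed. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:loss}}
We apply Lemma \ref{lem:charge} with the reference prices $\tilde q_s=q_s$ for $s>s_0$ and $\tilde q_s=0$ for $s\le s_0$. For $s>s_0$, we have $H(\tilde q_s)+\mu\tilde q_{s-1}\ge\mu(\gamma-\xi)\ge g-\epsilon$. For $s\le s_0$, this quantity is $H(0)\ge g$. So the loss is at most $\epsilon+\chi$. Charges occur only in cells with $v>u$. We may assume that such a cell exists, and then $\rho_{s_0+1}\ge1/2$ by \eqref{eq:cell}.

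\emph{Step 1: The sum $\Gamma=\sum_{s=s_0+1}^W1/D_s$ is at least $W^2/5$.} We may assume $\Gamma<W^2$. By \eqref{eq:tangent},
\[
\Delta(s-1)-q_{s-1}\le4\epsilon+\rho_s(\Delta(s)-q_s)\qquad(s>s_0),
\]
and $\Delta(W)=q_W$. Unrolling this recursion and using \eqref{eq:ratio} and $\rho_{s_0+1}\le3$, we get
\[
\Delta(s_0)-q_{s_0}\le4\epsilon\sum_{t=s_0}^{W-1}\ \prod_{s=s_0+1}^t\rho_s\le4\epsilon(1+3eD_{s_0+1}\Gamma)=O(W^{-4}).
\]
Suppose $s_0\ge0$. The map $T_\gamma$ is nondecreasing and $3$-Lipschitz. Together with \eqref{eq:tangent} at $s_0+1$, this gives
\[
\Delta(s_0-1)\le T_\gamma(q_{s_0})+O(W^{-4})\le q_{s_0}-\tfrac12D_{s_0+1}+O(W^{-4}).
\]
The right side is negative, because $q_{s_0}\le0$ and $D_{s_0+1}\ge1/\Gamma>W^{-2}$. This contradicts $\Delta\ge0$. So $s_0=-1$, and Cauchy--Schwarz gives $\Gamma\ge(W+1)^2/\sum_sD_s\ge W^2/5$.

\emph{Step 2: If $s$ lies in a cell with $v>u$, then $f(s)=O(1/(W^2D))$.} Every price is clipped and is chosen before the event of its slot. So for $s_0<t<W$, Lemma \ref{lem:charge} gives $f(t+1)=\tilde\rho_tf(t)$, where $\tilde\rho_t$ lies between the values of $\rho$ at the two ends of the cell of $t$. By \eqref{eq:cell},
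\[
\sum_t|\ln(\tilde\rho_t/\rho_t)|\le\sum_I2(\ell_I+1)\nu_I=O(L^2/K)=O(1).
\]
For $s\le t\le W$, the first inequality of \eqref{eq:ratio} now gives $f(t)\ge cf(s)D_s/D_t$. For $s_0<t<s$, the second gives $f(t+1)\ge cf(s)D_{s-1}/D_t$, and also $D_{s-1}\ge D_s/3$ since $\rho_s\ge1/2$. Summing over $t$ yields $2\ge cf(s)D_s\Gamma$. Step 1 proves the claim.

\emph{Step 3: The charges.} Consider a slot with state $s\in I$ in which the price error is at most $k_ID$. Class $i$ has a nonzero charge only if $R_i\in(q_u,q_v]$ and $|R_i-q_s|\le k_ID$, and the charge is then at most $k_ID$. These classes have total probability at most $\nu$. Each satisfies the second condition for $O(1+k_I)$ states $s$, since $D_s=\Theta(D)$. So these slots contribute
\[
O\Big(\frac1{W^2D}\cdot\nu\cdot(1+k_I)\cdot k_ID\Big)
\]
to $\chi$. The exceptional slots of all cells together contribute at most $W\cdot W^{-7}$. \hfill$\square$

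\section{Proofs of Lemmas \ref{lem:extra} and \ref{lem:track}}\label{app:track}
Both proofs use the following deterministic estimates. Consider \eqref{eq:move} for a checkpoint with $e_0\le\ell D$ and $t\le w-u\le\ell$. Let $U^i$ denote the $i$-th iterate of $U$. By \eqref{eq:U},
\begin{equation}\label{eq:orbit}
|U^i(x)-q_{w-i}|\le\Big(1+\frac1{2\ell}\Big)^i(e_0+i\xi)\le4\ell D\qquad(i\le t).
\end{equation}
We have $|\Phi(q_s)|=O(D)$ on the cell and $|\Phi'|\le1/(2\ell)$. Hence $|\Phi(U^i(x))|\le C_0D$ for an absolute constant $C_0$, and
\begin{equation}\label{eq:speed}
|U^i(x)-x|\le C_0\,iD\qquad(i\le t).
\end{equation}
Let $\delta_i=y_{i+1}-U(y_i)$. By \eqref{eq:taylor},
\begin{equation}\label{eq:delta}
\big|\delta_i-\big(\E\,G(x,y_i)-\hat G_i\big)\big|\le e_1+e_2|y_i-x|+\xi,
\end{equation}
where the expectation is over $X$ only. Finally,
\[
y_m-U^m(x)=\sum_{i<m}\delta_i-\sum_{i<m}\big[\Phi(y_i)-\Phi(U^i(x))\big].
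\]
The last sum is at most $\frac12\max_{i<m}|y_i-U^i(x)|$ in absolute value. Therefore, for every $t'\le t$,
\begin{equation}\label{eq:gronwall}
\max_{m\le t'}|y_m-U^m(x)|\le2\max_{m\le t'}\Big|\sum_{i<m}\delta_i\Big|.
\end{equation}

\subsection{Proof of Lemma \ref{lem:extra}}
Here $\hat G_i=0$ and $0\le\E\,G(x,y_i)\le\nu|y_i-x|$. Let $E=\max_{m\le t}|y_m-U^m(x)|$. By \eqref{eq:speed}--\eqref{eq:gronwall},
\[
E\le2h\big[e_1+\xi+(e_2+\nu)(C_0hD+E)\big].
\]
The coefficient of $E$ on the right is at most $1/2$, and $\xi\le\nu D$. Solving for $E$ and adding \eqref{eq:orbit} proves the lemma. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:track}}
We count only the slots spent in the cell. Whether a slot is counted is known at its start. Hence, given the past, $X$ has its usual law in every counted slot.

We use Freedman's inequality \cite{freedman}. If a martingale starts at zero, has increments bounded by $B$, and has total conditional variance at most $\Sigma$, then its absolute value ever reaches $a$ with probability at most $2\exp(-a^2/(2\Sigma+2Ba))$. For
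\begin{equation}\label{eq:freedman}
a=L\sqrt\Sigma+L^2B,
\end{equation}
this probability is at most $2e^{-L^2/4}$. Call an event \emph{negligible} if its probability is $W^{O(1)}e^{-cL^2}$.

Fix a counted slot $n>2\sum_jt_j$. The checkpoint used in this slot comes from the last completed epoch of level $J$. That epoch read the output of one epoch of level $J-1$, and so on. This identifies one epoch on each level, and these epochs do not depend on the sample path. We show that the price in slot $n$ is accurate outside a negligible event. Averaging over $n$ then proves the lemma.

\emph{Step 1: The queue does not outrun the levels.} We claim that, outside a negligible event, the state stays within $h_j/2$ of the value read by level $j$ for $2t_j$ counted slots.

The queue re-enters the cell through the state from which it left. So a larger displacement requires a run of slots, all starting in $(u,v)$, during which the state moves by at least $h_j/2-1$. Because prices are clipped, the conditional mean of each step in this run is at most $1/(8\ell)$ in absolute value. We have $t_j\le6h_j^2/L^2$ and $h_j\le\ell$, so these means add up to at most $h_j/8$. The centered steps must then sum to at least $h_j/4$ in absolute value over some subinterval of the $2t_j$ slots. This is negligible by Azuma's inequality and a union bound over subintervals.

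Suppose that level $j$ read the state $S$, so that its checkpoint is at $w=\min\{v,S+h_j\}$. While this checkpoint is displayed, the current state $S'$ satisfies $|S'-S|\le h_j/2$. Therefore
\[
0\le w-\min\{v,S'+h_{j+1}\}\le2h_{j+1},\qquad 0\le w-S'\le2h_j .
\]
Level $1$ has $0\le t\le\ell\le2h_1$ in any case. Thus none of the $J$ epochs idles, and the final extrapolation has at most $2h_J$ steps.

\emph{Step 2: One epoch.} Put
\[
\omega_j=L^4\big(h_j^{-1}+\sqrt\nu\big)\le2L^4/K^2\le2/L^2 .
\]
Consider level $j$, and drop the subscript from $h_j,b_j,\omega_j$. Suppose that the checkpoint it reads satisfies
\begin{equation}\label{eq:small}
e_0\le\ell D,\qquad e_1\le D/\sqrt L,\qquad he_2\le1/\sqrt L .
\end{equation}
Stop \eqref{eq:move} at the first $i$ with $|y_i-x|>(2C_0+1)hD$. Up to that time, $\sum_i(\hat G_i-\E\,G(x,y_i))$ is a martingale with one increment per slot. The increments are bounded by $B=O(hD/b)=O(L^2D)$. The total conditional variance is at most $2hb\,\nu B^2=O(\nu h^2L^2D^2)$. By \eqref{eq:freedman}, the martingale remains $O(h\omega D)$ outside a negligible event.

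By \eqref{eq:delta} and \eqref{eq:gronwall}, up to and including the stopping index,
\[
|y_i-U^i(x)|=O(he_1+h^2De_2+h\omega D)=O(hD/\sqrt L)<hD .
\]
Together with \eqref{eq:speed}, this shows that the iteration is never stopped. In particular $|x'-x|=O(hD)$.

The last two averages of the epoch use $hb\ge h^2/L^2$ fresh samples. By \eqref{eq:freedman}, outside a negligible event, their errors are $O(\omega D)$ for $\hat G$ and $O(\omega/h)$ for $\hat G'$. By \eqref{eq:taylor} and \eqref{eq:orbit}, the errors of the new checkpoint satisfy
\begin{align*}
e_2'&\le e_2+C\omega/h,\\
e_1'&\le e_1+C(hDe_2+\omega D),\\
e_0'&\le\Big(1+\frac1{2\ell}\Big)^te_0+C(he_1+h^2De_2+h\omega D).
\end{align*}
Rounding is absorbed here, since $\xi\le\min\{\omega D,\omega/h\}$.

\emph{Step 3: All levels.} Level $0$ has errors at most $\xi$. The numbers $\omega_j$ are nondecreasing, and $\omega_j/h_j$ at least doubles with $j$. Also $J=O(L)$. The values of $t$ on all levels add up to at most $\ell$, so the factors multiplying $e_0$ have product at most $2$. By induction, the errors on level $j$ satisfy
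\[
e_2=O(\omega_j/h_j),\qquad e_1=O(L\omega_jD),\qquad e_0=O\Big(LD\sum_{1\le i\le j}h_i\omega_i\Big),
\]
with constants independent of $j$. These bounds are $O(1/(L^2h_j))$, $O(D/L)$ and $O(\ell D/L)$. So \eqref{eq:small} holds on the next level, which completes the induction.

Finally, $h_i\omega_i\le L^4(1+\ell\sqrt\nu)=O(L^4\sqrt\ell/K)$. Since $K^2\le h_J<2K^2$ and $\nu\le K^{-4}$, we also have $h_J^2\nu\le4$. Lemma \ref{lem:extra} therefore applies to level $J$ with $h=2h_J$, and it gives a price error of $O(L^6D\sqrt\ell/K)$. Clipping does not increase this error. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use the instances of Lemma \ref{lem:instance}, and all charges are taken with respect to their optimal prices. By Lemma \ref{lem:charge} and properties (i) and (ii), every learner satisfies
\begin{equation}\label{eq:growth}
f(s+1)\le(1+8\theta/r)f(s).
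\end{equation}

\subsection{Proof of part (a)}
Let $r=\lceil10^5(M+L)\rceil$, which is at most $W/4$ if $c$ is small. Let $\eta=\alpha d/16$ and $\zeta_s=\eta\sigma_s$ for $0\le s\le r$, where the $\sigma_s$ are independent uniform signs. Every such $\zeta$ is admissible. All probabilities and frequencies below are averaged over $\sigma$. It suffices to bound the averaged charge $\chi$ from below, and we may assume $\chi\le1/(16W^2)$.

\emph{Step 1: The layer is visited.} Let $F=\sum_{s\le r/2}f(s)$. For $s>2r$, the quantity $\mu f(s+1)-\mu f(s)$ is at most the frequency of rare admissions in state $s$. By (ii), these frequencies sum to at most $\chi/d$. Using \eqref{eq:growth} for $s\le2r$, we get $f(s)\le2f(s')+8W\chi$ whenever $s'\le r/2<s$. Some such $s'$ has $f(s')\le2F/r$. Thus $1\le F+4WF/r+8W^2\chi$, which gives
\begin{equation}\label{eq:F}
F\ge\frac r{10W}.
\end{equation}

\emph{Step 2: A window in the layer.} Fix a time $t$ at which the event $\mathcal B=\{S_t\le r/2\}$ has probability at least $W^{-2}$. In Steps 2 and 3 we condition on $\mathcal B$. Let $n=\lfloor r^2/32\rfloor$. The \emph{window} consists of the slots $t,\ldots,t+n-1$. It is cut short after the first slot in which the top class is blocked or the state becomes $r+1$. We claim that
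\begin{equation}\label{eq:window}
\E[\text{total charge in the window}]\ge p\eta n/8 .
\end{equation}
If the top class is blocked in the window with probability at least $1/4$, this follows from (i). So assume otherwise.

In a nonzero state, the drift of the queue is at most $2\theta/r$. Hence $((S-r/2)^+)^2$ has conditional drift at most $2$ in the window. The state $r+1$ is therefore reached with probability at most $8n/r^2\le1/4$. Let $N_s$ be the number of slots of the window that start in state $s$. We have shown that $\E\sum_sN_s\ge n/2$.

Fix $s\le r$. Consider $(S-s)^+$ plus the number of blocked top-class arrivals. Its conditional drift in the window is at least $\mu\one_{\{S=s\}}$, and it can increase by at most $r+2$ in total. So from any slot on, the conditional expected number of remaining visits to $s$ is at most $4(r+2)\le5r$. This gives $\E N_s^2\le10r\,\E N_s$, and hence
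\begin{equation}\label{eq:second}
\E\sum_sN_s^2\le10rn .
\end{equation}

Let $A_m$ be the probability with which the learner would admit the reward $x_{S_m}$ in slot $m$. Let $Q_s$ be the sum of $2A_m-1$ over the slots of the window with $S_m=s$, so that $|Q_s|\le N_s$. In state $s$, admitting $x_s$ has charge $\eta$ if $\sigma_s=1$, and blocking it has charge $\eta$ if $\sigma_s=-1$. By (iii), the expected charge in the window is at least
\begin{equation}\label{eq:corr}
\frac{p\eta}2\,\E\sum_s(N_s+\sigma_sQ_s).
\end{equation}

\emph{Step 3: The decisions are weakly correlated with the signs.} Let $P$ be the conditional joint law of $\sigma$ and the trajectory of the $n$ slots starting at $t$. The trajectory includes states, memories, events and decisions. Define a second law $P_0$ in which $\sigma$ is uniform and independent of the trajectory. Under $P_0$, the pair $(Z_t,S_t)$ is uniform, class $i$ has probability $\max_\zeta\lambda_i^\zeta$, and the learner follows its usual rules.

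The likelihood ratio of $(\sigma,Z_t,S_t)$ is at most $2^M(W+1)W^2$. The likelihood ratio of an arrival or a service opportunity is at most one. That of an empty slot is at most $1/(1-4\theta/r)\le e^{5\theta/r}$. Hence $dP/dP_0\le e^\Psi$, where
\[
\Psi=M+4L+\frac{5\theta n}r\le\frac n{320r}
\]
by the choice of $r$ and $\theta$.

The $Q_s$ are functions of the trajectory, and $\cosh y\le e^{y^2/2}$. So for every $\tau>0$, the variable $\exp(-\tau\sum_s\sigma_sQ_s-\frac{\tau^2}2\sum_sQ_s^2)$ has mean at most $1$ under $P_0$. Its mean under $P$ is then at most $e^\Psi$. Take $\tau=1/(40r)$. Jensen's inequality and \eqref{eq:second} give
\[
-\E\sum_s\sigma_sQ_s\le\frac\Psi\tau+5\tau rn\le\frac n4 .
\]
Substituting in \eqref{eq:corr} proves \eqref{eq:window}.

\emph{Step 4: Summing over windows.} For every $t$, the unconditional expected charge in the slots $t,\ldots,t+n-1$ is at least $(\Pr(S_t\le r/2)-W^{-2})\,p\eta n/8$. Each slot belongs to at most $n$ of these intervals. Averaging over $t$ and using \eqref{eq:F},
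\[
\chi\ge(F-W^{-2})\frac{p\eta}8\ge\frac r{160W}\cdot\frac\theta{48r^2}\cdot\frac\theta{32Wr^2}\ge\frac c{W^2(M+L)^3}.
\]
Some value of $\sigma$ has at least this loss. \hfill$\square$

\subsection{Proof of part (b)}
Let $r=\lfloor W/4\rfloor$ and $\ell=\lfloor r/(8M)\rfloor$, so that $\ell\ge4$ if $c$ is small. Let $k=\alpha\ell^3/12800$. For signs $\sigma_0,\ldots,\sigma_{8M-1}$, set
\[
\zeta_s=16kd\,\sigma_j\sin^4(\pi s/\ell)\qquad(j\ell\le s\le(j+1)\ell),
\]
and $\zeta_s=0$ elsewhere. As a function of real $s$, this is three times continuously differentiable. Its third derivative is at most $16kd\cdot12\pi^3/\ell^3\le\alpha d/2$ in absolute value. So $\zeta$ is admissible.

\emph{Step 1: There are at most $2^M$ limit policies.} Consider the vectors $\lambda$ for which every class, and also the empty slot, has positive probability. The transition graph of $(Z_n,S_n)$ is the same for all of them. Every closed communicating class contains a pair $(z,0)$, so there are at most $2^M$ such classes. Almost surely the chain enters one of them and visits each of its elements infinitely often.

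Since the learner is convergent, on each reachable closed class it must agree with one stationary policy. Its average reward on that class is the average reward of this policy. We obtain a set $\Pi$ of at most $2^M$ stationary policies, independent of $\lambda$, such that the loss of the learner is at least the smallest loss in $\Pi$.

The stationary distribution of a fixed policy is continuous in $\lambda$, and so is $g$. The vectors considered above are dense. It therefore suffices to find $\sigma$ for which every policy in $\Pi$ has loss at least $cW^{-1}M^{-6}$ under $\lambda^\zeta$.

\emph{Step 2: Choice of signs.} For block $j$, consider the integer pairs $(s,s')$ with $s\in[j\ell+\ell/4,\,j\ell+3\ell/4]$ and $|s'-s|\le k$. There are at least $\ell k/4$ such pairs, and $0\le s'\le r$ because $k\le\ell/4$. For each pair, $\sigma_j\zeta_s\ge4kd$ and $|x_{s'}-x_s|\le2kd$. Hence
\[
\sigma_j(\Delta(s)-x_{s'})\ge2kd .
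\]
So $\sigma_j$ determines the optimal decision on the reward $x_{s'}$ in state $s$, and the other decision has charge at least $2kd$.

For a fixed policy, let $Y_j$ be the probability of the wrong decision, averaged over the pairs of block $j$. It depends only on $\sigma_j$, and its two possible values sum to one. For uniform signs, Hoeffding's inequality gives $\Pr(\sum_jY_j\le2M)\le e^{-M}$. Since $2^Me^{-M}<1$, there is a $\sigma$ with $\sum_jY_j>2M$ for every policy in $\Pi$. Fix this $\sigma$.

\emph{Step 3: The loss.} Take a policy in $\Pi$, and let $\chi$ be its loss. We may assume $\chi\le1/(22(W+1))$. Some state $s^*$ has $f(s^*)\ge1/(W+1)$. Let $s\le r$. If $s\le s^*$, then \eqref{eq:growth} gives $f(s)\ge f(s^*)/2$. If $s>s^*$, note that $\mu f(t)-\mu f(t+1)$ is at most the frequency with which the top class is blocked in state $t$. By (i), these frequencies sum to at most $8\chi/3$ over $t\le r$, so $f(s)\ge f(s^*)-11\chi$. In both cases $f(s)\ge1/(2(W+1))$. By (iii) and Step 2,
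\[
\chi\ge\frac1{2(W+1)}\cdot p\cdot2kd\cdot\frac{\ell k}4\cdot2M .
\]
Here $p=\Theta(W^{-2})$, $d=\Theta(W^{-1})$, $\ell M=\Theta(W)$ and $k=\Theta(W/M^3)$. Therefore $\chi\ge cW^{-1}M^{-6}$. \hfill$\square$

\end{document}
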